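# MEMORY AND STABILIZATION OF NASH EQUILIBRIUM IN DYNAMIC GAMES: THE EXACT THRESHOLD FOR COURNOT OLIGOPOLY

Claude

*Autonomous unpublished manuscript*

**Abstract**

Consider $n$ Cournot firms with linear demand, quadratic costs and capacity limits. In continuous time, each firm plays its best reply to averages of its rivals' outputs observed between $r$ and $T>r$ time units ago. The weights are fixed in advance, but may depend on time and on the pair of firms. Suppose we know only that the best replies have slopes of size at most $R<1$. We prove that the threshold for stabilization is
$$R(n-1)=\min_{u>0}\frac{\cosh^2(uT)}{\sinh^2(ur)} .$$
Below it, one rule makes the equilibrium globally exponentially stable in every such market whose equilibrium is nondegenerate. Above it, every rule leaves some of these markets unstable. The ratio $T/r$ that is needed is therefore asymptotic to $0.6627\ldots\sqrt{Rn}$. Sufficiency follows from a local-to-global theorem for Lipschitz games with a unique equilibrium. For convex costs and $n\ge4$, we also give constant weights on fewer than $5\sqrt{n+1}$ periods that stabilize every market globally.

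## 1. Introduction

Karafyllis, Jiang and Athanasiou [8] gave small-gain conditions under which a Nash equilibrium is globally stable for *every* consistent backward-looking expectation rule. Such a rule at time $t$ is constrained by the history of play on a window $[t-T,t-r]$. Three features of their Cournot model motivate the present work.

1. The conditions concern small markets. For $n$ firms with a common slope $R$ they read $R(n-1)<1$. Under constant marginal costs, $R=1/2$, so only a duopoly qualifies. With four firms, naive expectations are in fact unstable [14].

2. The window does not enter the conditions. This is natural for a worst-case statement, since a firm with a long memory is free to ignore it.

3. A stabilizing consistent rule always exists, namely to expect the equilibrium itself. However, it requires knowledge of every rival's costs. Averages of past observations require no such knowledge.

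We therefore ask the complementary question:

"When the small-gain conditions fail, how long must the window be for *some* averaging rule to stabilize the market, whatever the costs are?"

We find the exact threshold, in three steps.

- In a market with equal slopes, the response to a small initial displacement is a polynomial in the slope. The delay $r$ bounds its degree, and the memory $T$ forces it to vanish to high order at the origin. This limits what any averaging rule can achieve.

- Suitable Jacobi polynomials approach the limit and have non-negative coefficients. They can therefore be realized by averaging rules, which gives local stability.

- In continuous time, passing from local to global stability costs no additional memory. We prove this for general Lipschitz games with a unique equilibrium (Theorem 3.2).

The effects of adjustment speeds and of particular lag structures on stability have long been studied (see [2,4,6]). The closest result that we know comes from delayed feedback control. Dmitrishin and Khamitova [3] proved that constant weights on $m$ periods can locally stabilize a scalar fixed point for all multipliers in an interval $(-\kappa,0)$ precisely up to $\kappa=\cot^2\frac{\pi}{2m+2}\sim0.405\,m^2$. Our bound covers time-varying, pair-specific rules with arbitrary real lags. The threshold for this larger class is asymptotic to $2.277\,(T/r)^2$, and below it stability is global.

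Several tools are borrowed. A square-root law is familiar from Chebyshev iteration [5]. The growth estimate in Lemma A.1, and its sharpness through Jacobi polynomials, belong to the theory of incomplete polynomials [9,12]. Running through a list of trial controls recalls universal adaptive stabilization [10], although our rules receive no feedback on which trial succeeded. Theorem 4.2 uses a multiplier of Jury–Lee type [7].

Section 2 treats the Cournot game and Section 3 treats general games. Section 4 discusses discrete time, constant weights and inertia. Section 5 concludes, and the longer proofs are in the Appendix.

**Notations**

∗ $|x|$ is the Euclidean norm, $\|x\|_I=\sup_{t\in I}|x(t)|$, and $[t]$ is the integer part of $t$.

∗ $q_{-i}$ is the profile $q$ without its $i$-th component.

∗ $\Pr_U$ is the projection onto a closed convex set $U$, and $J$ is the $n\times n$ matrix of ones.

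∗ $F^k$ is the $k$-th iterate of a map $F$.

∗ Throughout, $0<r<T$ and $\alpha=r/T$.

## 2. Memory in the Cournot Oligopoly

We use the market of [8]. Firm $i=1,\dots,n$, with $n\ge2$, produces $q_i\in[0,Q_i]$ at cost $c_iq_i+\frac12K_iq_i^2$. The price is $b(a-\sum_jq_j)$, where $b>0$, $a\ge\sum_iQ_i$ and $2b+K_i>0$. The best replies are
$$f_i(q_{-i})=\Pr\nolimits_{[0,Q_i]}\big(v_i(q)\big),\qquad v_i(q)=\frac{ab-c_i}{2b+K_i}-R_i\sum_{j\ne i}q_j,\qquad R_i=\frac{b}{2b+K_i}. \tag{2.1}$$
Put $S=\prod_i[0,Q_i]$ and $F(q)=(f_1(q_{-1}),\dots,f_n(q_{-n}))$.

For $0<R<1$, let $\mathcal M(n,R)$ be the set of these markets with all $R_i\le R$. Convex costs correspond to $R=1/2$. Each market in $\mathcal M(n,R)$ has exactly one Nash equilibrium $q^*$. Indeed, $q=F(q)$ is the optimality condition for minimizing over $S$ a quadratic function with the positive definite Hessian $J+\operatorname{diag}(1/R_i-1)$.

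We call $q^*$ *nondegenerate* if $v_i(q^*)\notin\{0,Q_i\}$ for every $i$. Every interior equilibrium is nondegenerate. Inactive firms and firms at capacity are also allowed, provided that their constraints bind strictly.

**Definition 2.1:** *An averaging rule with window $[r,T]$ is a family of expectations*
$$q_{i,j}^{\exp}(t)=\sum_l w_{i,j,l}(t)\,q_j\big(t-\tau_{i,j,l}(t)\big),\qquad i\ne j,\ t>0, \tag{2.2}$$
*where each sum is finite, the weights are non-negative with sum one, and the lags belong to $[r,T]$. The weights, lags and number of terms are prescribed functions of $(i,j,t)$. They do not depend on the market or on the observed outputs. The rule is called common if they do not depend on $(i,j)$.*

By convexity, (2.2) is a consistent backward-looking expectation in the sense of [8], wherever the equilibrium lies. Write $q_i^{\exp}(t)=(q^{\exp}_{i,j}(t))_{j\ne i}$. The dynamics are
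$$q_i(t)=f_i\big(q_i^{\exp}(t)\big),\qquad t>0, \tag{2.3}$$
with an arbitrary initial history $q:[-T,0]\to S$. The solution is obtained in steps of length $r$. Inertia is added in Section 4.

We say that $q^*$ is *globally exponentially stable* if there are $C,\sigma>0$ such that every solution satisfies
$$|q(t)-q^*|\le Ce^{-\sigma t}\,\|q-q^*\|_{[-T,0]},\qquad t\ge0. \tag{2.4}$$
The constants may depend on the market, and the initial time is fixed at $0$. *Unstable* means not Lyapunov stable.

Suppose that all slopes equal $\rho$ and that $q^*$ is interior. While the deviation $x=q-q^*$ is small, it obeys
$$x_i(t)=\frac{\lambda}{n-1}\sum_{j\ne i}\sum_l w_{i,j,l}(t)\,x_j\big(t-\tau_{i,j,l}(t)\big),\qquad \lambda=-(n-1)\rho. \tag{2.5}$$

**FACT I:** *Let $x_i\equiv1$ on $[-T,0]$ for all $i$. For $t>0$, the solution of (2.5) is $x_i(t)=P_{i,t}(\lambda)$, where $P_{i,t}$ is a convex combination of powers $\lambda^k$ with $t/T\le k\le\lceil t/r\rceil$.*

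**Proof of Fact I:** Substitute (2.5) into itself until every time argument is non-positive. Each substitution takes a convex combination, multiplies by $\lambda$, and moves back by an amount in $[r,T]$. Every branch therefore ends after at least $t/T$ and at most $\lceil t/r\rceil$ substitutions. ◁

Define
$$\kappa^*(T/r)=\min_{u>0}\frac{\cosh^2(uT)}{\sinh^2(ur)}. \tag{2.6}$$
Our main result, proved in the Appendix, is the following.

**Theorem 2.2:** *Let $n\ge2$, $0<R<1$ and $0<r<T$.*

**(a)** *If $R(n-1)<\kappa^*(T/r)$, there is one common averaging rule with window $[r,T]$ under which $q^*$ is globally exponentially stable for (2.3) in every market of $\mathcal M(n,R)$ with a nondegenerate equilibrium.*

**(b)** *If $R(n-1)>\kappa^*(T/r)$, then for every averaging rule with window $[r,T]$ there is a set of slopes $\rho\in(0,R]$, of positive measure, with the following property. In every market with $R_1=\dots=R_n=\rho$ and an interior equilibrium, the equilibrium is unstable for (2.3).*

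The markets in (b) exist for every $\rho$, since the $c_i$ can be chosen to place $q^*$ anywhere in $S$. Thus the threshold is the same for local and for global stability, and it is the same for common and for pair-specific rules. We make no claim in the case of equality.

**Remarks and Examples about the threshold (2.6):**

**a)** As $T/r\to1$, we have $\kappa^*\to1$. This is the small-gain bound of [8] for equal slopes.

**b)** Put $X=\sinh^2(ur)$. For $T=2r$ the quotient in (2.6) is $(1+2X)^2/X$, so
$$\kappa^*(2)=8.$$
With convex costs, one rule serves all nondegenerate markets of $16$ firms, and no rule does so for $18$ firms.

**c)** For $T=3r$ the quotient is $(1+X)(1+4X)^2/X$, so
$$\kappa^*(3)=9+6\sqrt3.$$
With convex costs, the largest possible number of firms is $39$.

**Corollary 2.3:** *Fix $R\in(0,1)$. Let $m_n$ be the infimum of the ratios $T/r$ for which some averaging rule stabilizes every market of $\mathcal M(n,R)$ with a nondegenerate equilibrium. Then*
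$$\lim_{n\to\infty}\frac{m_n}{\sqrt{Rn}}=\max_{u>0}\frac{u}{\cosh u}=0.6627\ldots$$

The constant is the Laplace limit of celestial mechanics.

**Proof of Corollary 2.3:** Scale time so that $T=1$ and $r=\alpha$. The minimizer in (2.6) is the unique positive solution of
$$\tanh(u)\tanh(\alpha u)=\alpha. \tag{2.7}$$
As $\alpha\to0$, it tends to the root $u_0$ of $u\tanh u=1$, which maximizes $u/\cosh u$. Hence $\alpha^2\kappa^*(1/\alpha)\to\cosh^2(u_0)/u_0^2$. Since $\kappa^*$ is increasing, the claim follows from Theorem 2.2. ◁

## 3. Extension to General Dynamic Games

Now let the action spaces $S_i$ be compact convex subsets of Euclidean spaces, and put $S=\prod_iS_i$. Assume single-valued best replies, and form $F:S\to S$ as before. Under a common rule, (2.3) becomes
$$q(t)=F\Big(\sum_l w_l(t)\,q(t-\tau_l(t))\Big). \tag{3.1}$$
We consider games that satisfy the following hypothesis.

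**(H):** $F$ is Lipschitz and has a unique fixed point $q^*$. Moreover, there is a matrix $A$ such that $F(y)-q^*=A(y-q^*)+o(|y-q^*|)$ as $y\to q^*$ in $S$.

**Definition 3.1:** *A polynomial $p(\lambda)=\sum_{k=j}^Np_k\lambda^k$ is admissible for the window $[r,T]$ if all $p_k\ge0$, $p(1)=1$ and $Nr<jT$.*

**Theorem 3.2:** *Fix $S$ and an admissible polynomial $p$. There is one common averaging rule with window $[r,T]$ under which $q^*$ is globally exponentially stable for (3.1) in every game on $S$ that satisfies (H) and*
$$|p(\lambda)|<1\quad\text{for all eigenvalues }\lambda\text{ of }A. \tag{3.2}$$
*For any single such game, there is also a periodic common rule with this window that gives global exponential stability.*

Away from $q^*$, nothing is required of $F$ except Lipschitz continuity and the absence of other fixed points. Naive play may cycle or be chaotic.

The rule is assembled from finite pieces. A *scheme of duration $L$* consists of nodes $0,\dots,M$ with times $t_0=0$, $t_M=L$ and $0<t_l<L$ for the other nodes. Each node $l\ge1$ carries weights $w_{l,k}\ge0$ with $\sum_kw_{l,k}=1$, and $w_{l,k}>0$ is allowed only if $r<t_l-t_k<T$. Given $F$ and $y\in S$, compute
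$$e_0=y,\qquad e_l=\sum_kw_{l,k}F(e_k),\qquad \Phi(y)=e_M. \tag{3.3}$$
Thus $e_l$ is the expectation held at time $t_l$, and $F(e_l)$ is the profile played then. The nodes and weights do not depend on $F$. We denote a scheme by its map $\Phi$.

**FACT II:**

*(i) $F^k$ is a scheme of any duration in $(kr,kT)$. There is a number $D$ such that these intervals cover $[D,\infty)$.*

*(ii) A composition of schemes is a scheme, and the durations add.*

*(iii) A convex combination of schemes of equal duration is a scheme of that duration.*

*(iv) If $F$ has Lipschitz constant $\nu\ge1$, then $|e_l-q^*|\le\nu^{t_l/r}|y-q^*|$ at every node.*

**Proof of Fact II:** For (i), use equally spaced nodes, and note that consecutive intervals overlap for large $k$. For (ii), identify the last node of one scheme with the first node of the next. For (iii), identify all first nodes, identify all last nodes, and combine the weights of the last nodes. Statement (iv) follows from (3.3) by induction on time. ◁

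Property (iii) is where continuous time helps. Since the restrictions on lags are strict, intermediate nodes can be moved slightly so that their times are distinct. Many sequences of best replies can therefore be interleaved and then averaged. The proof of Theorem 3.2 in the Appendix arranges that, from any starting point, almost all of these sequences end near $q^*$.

If the game is known, the length of the window is immaterial.

**Corollary 3.3:** *Let a game satisfy (H), and let $0<r<T$ be arbitrary. If $A$ has no eigenvalue in $[1,\infty)$, then some periodic common averaging rule with window $[r,T]$, chosen for this game, makes $q^*$ globally exponentially stable. If $q^*$ is interior to $S$, the eigenvalue condition is also necessary for any common averaging rule to do so.*

The necessity part is akin to the odd-number limitation of delayed feedback [15].

**Proof of Corollary 3.3:** For each eigenvalue $\zeta\notin[0,\infty)$, choose $k\ge1$ with $\operatorname{Re}\zeta^k\le0$. The polynomial $\lambda^{2k}-2\operatorname{Re}(\zeta^k)\lambda^k+|\zeta|^{2k}$ vanishes at $\zeta$ and has non-negative coefficients. (Such multiples go back to Poincaré.) Multiply these polynomials together and by a high power of $\lambda$, and normalize the value at $1$. The result is admissible and is smaller than $1$ on $[0,1)$, so Theorem 3.2 applies.

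Conversely, let $Av=\lambda v$ with $\lambda\ge1$ and $v\neq0$. Start from the constant history $q^*+\varepsilon v$. For fixed $t$, the substitution in Fact I gives $q(t)-q^*=\varepsilon P_t(\lambda)v+o(\varepsilon)$, with $P_t(\lambda)\ge1$. This contradicts (2.4) once $Ce^{-\sigma t}<1$. ◁

In particular, each nondegenerate market of $\mathcal M(n,R)$ can be stabilized with any window. The memory required by Theorem 2.2 is entirely due to ignorance of the market.

## 4. Remarks on Discrete Time and Inertia

The discrete-time model with memory $m$ is
$$q_i(k)=f_i\big(q_i^{\exp}(k)\big),\qquad q^{\exp}_{i,j}(k)=\sum_{l=1}^mw_{i,j,l}(k)\,q_j(k-l),\qquad k=1,2,\dots, \tag{4.1}$$
again with prescribed non-negative weights that sum to one. Unlimited interleaving is no longer available, but the threshold for local stability is unchanged.

**Theorem 4.1:** *Let $m\ge2$ and $0<R<1$. If $R(n-1)<\kappa^*(m)$, there are common periodic weights in (4.1) that make $q^*$ locally exponentially stable in every market of $\mathcal M(n,R)$ with a nondegenerate equilibrium. If $R(n-1)>\kappa^*(m)$, the conclusion of Theorem 2.2(b) holds for every choice of weights in (4.1).*

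For $m=2$ and $m=3$, time-varying weights thus raise the thresholds $3$ and $3+2\sqrt2$ of [3] to $8$ and $9+6\sqrt3$.

The rules above serve to identify the threshold, and their transients can be very large. If we give up a constant factor in the memory, an explicit rule with constant weights is enough. It also covers degenerate equilibria. For an integer $M\ge6$, put $m=2M-2$ and
$$w_l=\frac{\beta_le^{-3l/M}}{\sum_{k=1}^m\beta_ke^{-3k/M}},\qquad
\beta_l=\begin{cases}1+2l-\dfrac{3l(l+1)}{2M},&1\le l\le M,\\[2mm] \dfrac{(2M-l)(2M-l-1)}{2M},&M<l\le m.\end{cases} \tag{4.2}$$

**Theorem 4.2:** *If $M\ge6$ and $M^2\ge6(n+1)$, the common constant weights (4.2) make $q^*$ globally exponentially stable for (4.1) in every market of $\mathcal M(n,1/2)$. For $n\ge4$, one can choose $M$ so that $m<5\sqrt{n+1}$.*

Finally, the full model of [8] includes inertia:
$$q_i(t)=\theta_i(t)\,q_i(t-\tau_i(t))+(1-\theta_i(t))\,f_i\big(q_i^{\exp}(t)\big), \tag{4.3}$$
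where $0\le\theta_i(t)\le\Theta<1$ and $\tau_i(t)\in[r,T]$. For fixed $\Theta$, a window of order $\sqrt n$ is still necessary.

**Theorem 4.3:** *Suppose that $\kappa=R(n-1)>1$ and*
$$\frac Tr<\frac{1-\Theta}{2}\Big(\sqrt\kappa+\frac1{\sqrt\kappa}\Big). \tag{4.4}$$
*Then the conclusion of Theorem 2.2(b) holds for (4.3), for every averaging rule and all prescribed functions $\theta_i,\tau_i$.*

## 5. Conclusions

The small-gain bound $R(n-1)<1$ ensures that all consistent expectation rules are stable. The bound $R(n-1)<\kappa^*(T/r)$ ensures that one averaging rule stabilizes all nondegenerate markets with slopes at most $R<1$, and $\kappa^*$ cannot be replaced by a larger number. For equal slopes between the two bounds, stability is decided by how the firms use their memory.

Three questions remain open here. We do not know whether the same threshold holds for global stability in discrete time, or when degenerate equilibria are included. We also do not know the exact threshold in the presence of inertia. Rules whose weights respond to the observed outputs lie outside our lower bounds and would need different methods.

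## Appendix

We begin with two lemmas on polynomials.

**Lemma A.1:** *Let $0<\alpha<1$, $\kappa>0$ and $I=[-\kappa,0]$.*

*(i) If $\kappa>\kappa^*(1/\alpha)$, there is $\gamma>0$ with the following property. For every $N$, every polynomial $P$ with exponents in $[\alpha N,N]$ satisfies $\|P\|_I\ge e^{\gamma N}|P(1)|$.*

*(ii) Suppose that $\kappa<\kappa^*(1/\alpha)$, and let integers $j,N\to\infty$ with $j/N\to\alpha$. Then eventually there is a polynomial $p$ of degree $N$, with a zero of order $j$ at the origin and all other zeros negative, such that $p(1)=1$ and $\|p\|_I<1$. Its coefficients are non-negative.*

**Proof of Lemma A.1:** For $s\in(\alpha,1)$ define
$$\Psi(s)=\ln\frac{1+s}{1-s}-\alpha\ln\frac{s+\alpha}{s-\alpha}.$$
This function is strictly increasing. Let $s_\kappa\in(\alpha,1)$ be determined by
$$\kappa=\frac{1-s_\kappa^2}{s_\kappa^2-\alpha^2},\qquad\text{that is,}\qquad s_\kappa^2=\frac{1+\alpha^2\kappa}{1+\kappa}. \tag{A.1}$$
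It decreases strictly with $\kappa$.

Let $u$ solve (2.7) and put $s=\tanh(\alpha u)$. Then $\alpha/s=\tanh u$, so $\Psi(s)=2\alpha u-2\alpha u=0$. Also
$$\frac{1-s^2}{s^2-\alpha^2}=\frac{\cosh^2u}{\sinh^2(\alpha u)}=\kappa^*(1/\alpha).$$
Hence $\Psi(s_\kappa)$ has the sign of $\kappa^*(1/\alpha)-\kappa$.

(i) For complex $\lambda$ outside $I'=[-\kappa,-\alpha^2\kappa]$, let $s(\lambda)$ be the square root of $(\lambda+\alpha^2\kappa)/(\lambda+\kappa)$ with positive real part. Put
$$H(\lambda)=\ln\left|\frac{1+s(\lambda)}{1-s(\lambda)}\right|-\alpha\ln\left|\frac{s(\lambda)+\alpha}{s(\lambda)-\alpha}\right|.$$
The function $H$ is harmonic outside $I'\cup\{0\}$ and tends to $0$ at $I'$. It equals $\ln|\lambda|+O(1)$ near infinity and $\alpha\ln|\lambda|+O(1)$ near $0$.

By the restriction on the exponents, the subharmonic function $\ln|P|-NH$ is bounded above near $0$ and near infinity. Both singularities are therefore removable, and the maximum principle gives $\ln|P|-NH\le\ln\|P\|_I$. Evaluate at $\lambda=1$, where $H(1)=\Psi(s_\kappa)<0$.

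(ii) We use the Jacobi polynomial identity
$$y^jP^{(0,2j)}_{N-j}(2y-1)=\sum_{k=j}^N(-1)^{N-k}z_k\,y^k,\qquad z_k=\frac{(N+k)!}{(N-k)!\,(k+j)!\,(k-j)!}. \tag{A.2}$$
The Jacobi factor is orthogonal on $[0,1]$ for the weight $y^{2j}$, so its zeros lie in $(0,1)$. For a non-decreasing weight on an interval, the square root of the weight times the modulus of an orthogonal polynomial is largest at the right endpoint [13, Theorem 7.2]. The value of (A.2) at $y=1$ is $1$, so its modulus is at most $1$ on $[0,1]$.

It follows that $Z(\lambda)=\sum_{k=j}^N z_k(\lambda/\kappa)^k$ has the required zeros and satisfies $\|Z\|_I\le1$. Write $s=s_\kappa$ and take $k=[sN]$. By Stirling's formula, $N^{-1}\ln(z_k\kappa^{-k})$ tends to
$$(1+s)\ln(1+s)-(1-s)\ln(1-s)-(s+\alpha)\ln(s+\alpha)-(s-\alpha)\ln(s-\alpha)-s\ln\kappa .$$
By (A.1), this equals $\Psi(s)>0$. Thus $Z(1)>1$ eventually, and we take $p=Z/Z(1)$. ◁

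**Lemma A.2:** *Let $P_N$ be real polynomials with $\deg P_N\le N$. If the sequence $P_N(\lambda)$ is bounded for almost every $\lambda$ in a compact interval $I$ of positive length, then $\limsup_N\|P_N\|_I^{1/N}\le1$.*

**Proof of Lemma A.2:** Given $\varepsilon\in(0,1)$, there is $C$ such that $\sup_N|P_N|\le C$ on a subset of $I$ of relative measure at least $1-\varepsilon$. The Remez inequality [1, Theorem 5.1.1] bounds $\|P_N\|_I$ by $C$ times the value of the $N$-th Chebyshev polynomial at $(1+\varepsilon)/(1-\varepsilon)$. Hence
$$\|P_N\|_I\le C\left(\frac{1+\sqrt\varepsilon}{1-\sqrt\varepsilon}\right)^N.$$
Take $N$-th roots, let $N\to\infty$, and then let $\varepsilon\to0$. ◁

**Proof of Theorem 3.2:** Fix $L_0\in(Nr,jT)$. By Fact II,
$$\Pi=\sum_{k=j}^Np_kF^k$$
is a scheme of duration $L_0$.

*Step 1: Compact families of games.* For $\nu=1,2,\dots$, let $\mathcal K_\nu$ consist of the pairs $(F,q^*)$ such that $F:S\to S$ has Lipschitz constant $\nu$, $F(q^*)=q^*$, and
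$$|y-q^*|\le\nu\,|F(y)-y|\qquad\text{for all }y\in S, \tag{A.3}$$
$$|\Pi^k(y)-q^*|\le\nu e^{-k/\nu}|y-q^*|\qquad\text{for all }k\ge0\text{ and }y\in S\text{ with }|y-q^*|<1/\nu. \tag{A.4}$$
These sets increase with $\nu$. They are closed under uniform limits, and hence compact by the Arzelà–Ascoli theorem.

Every game in the theorem belongs to some $\mathcal K_\nu$. Indeed, $\Pi$ has derivative $p(A)$ at $q^*$, whose spectral radius is less than $1$ by (3.2). This gives (A.4) for large $\nu$. Since $p(1)=1$, the number $1$ is not an eigenvalue of $A$, which gives (A.3) near $q^*$. Away from $q^*$, (A.3) follows from compactness and uniqueness of the fixed point.

*Step 2: For $(F,q^*)\in\mathcal K_\nu$ and $y\in S$, there are schemes $\Phi$ with $\Phi(y)$ arbitrarily close to $q^*$.* By a diagonal argument, choose $N_k\to\infty$ such that $F^{N_k-i}(y)$ converges to a point $y_i$ for every $i\ge0$. Then $F(y_{i+1})=y_i$. Define
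$$C_0=\operatorname{conv}\{y_0,y_1,\dots\},\qquad C_{l+1}=\operatorname{conv}F(C_l).$$
We have $C_0\subseteq C_1$, and therefore $C_l\subseteq C_{l+1}$ for all $l$. The closure of $\bigcup_lC_l$ is compact, convex and mapped into itself by $F$. By Brouwer's theorem it contains a fixed point, which is $q^*$ by (A.3).

Put $\bar\tau=(r+T)/2$. It remains to show that every point of $C_l$ is a limit, as $k\to\infty$, of points $\Phi_k(y)$, where $\Phi_k$ has duration $(N_k+l)\bar\tau$. For fixed $i$ and large $k$, the iterate $F^{N_k-i}$ can be given duration $N_k\bar\tau$. Fact II(iii) then proves the claim for $l=0$. To pass from $l$ to $l+1$, compose with $F$, taken with duration $\bar\tau$, and apply Fact II(iii) again.

*Step 3: There is a scheme $\Xi_\nu$ such that*
$$|\Xi_\nu(y)-q^*|<1/\nu\qquad\text{for all }(F,q^*)\in\mathcal K_\nu\text{ and }y\in S. \tag{A.5}$$
The output of a scheme is continuous in $(F,y)$. By Step 2 and compactness, there are schemes $\Phi_1,\dots,\Phi_h$ such that each point of $\mathcal K_\nu\times S$ satisfies $|\Phi_g(y)-q^*|<1/\nu$ for at least one $g$.

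Choose $L$ that exceeds all their durations by at least $D$. By Fact II(i), there are iterates $F^{l_g}$ whose durations complement those of the $\Phi_g$ to exactly $L$. Put $\Lambda=\nu^{L/r}$ and $\varepsilon=1/(2\nu\Lambda)$, and choose $k$ with $\Lambda e^{-k/\nu}\le\varepsilon$. The schemes
$$\Gamma_g=F^{l_g}\circ\Pi^k\circ\Phi_g,\qquad g=1,\dots,h,$$
have equal duration. By (A.4) and Fact II(iv),
$$|\Phi_g(y)-q^*|<1/\nu\quad\Longrightarrow\quad|\Gamma_g(y)-q^*|\le\varepsilon .$$
For every $y$, the premise holds for at least one $g$. If $|y-q^*|\le\varepsilon$, it holds for all $g$, by Fact II(iv).

Consequently, among the $h^l$ compositions of $l$ of the maps $\Gamma_g$, at most $(h-1)^l$ send a given $y$ outside the closed $\varepsilon$-ball around $q^*$. Let $\Xi_\nu$ be the average of all $h^l$ compositions. It is a scheme by Fact II, and
$$|\Xi_\nu(y)-q^*|\le\varepsilon+(1-1/h)^l\operatorname{diam}S .$$
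For large $l$, this gives (A.5).

*Step 4: The rule.* Let $D_\nu$ be the duration of $\Xi_\nu$, and choose integers $k_\nu\ge\nu(1+D_\nu)$. At time $T$, use the expectation $q(0)$. From then on, run the schemes
$$\Pi^{k_1},\ \Xi_1,\ \Pi^{k_2},\ \Xi_2,\ \dots \tag{A.6}$$
in this order, with the node times perturbed to be distinct. Formula (3.3) defines the rule at all node times.

To define it at the other times, let $\mathcal T$ be the union of $[-T,0]$ and the node times. Let $d(t)$ be the least $k\ge0$ such that $t-t'\in[kr,kT]$ for some $t'\in\mathcal T$. The gaps of $\mathcal T$ have length at most $T$. Hence $d(t)\le d_0:=(D+T)/r$: for $t\ge D$ use Fact II(i), and for $t<D$ use steps of length $r$.

If $d(t)=k\ge1$, choose such a $t'$ and use the single lag $(t-t')/k$. This lag leads to a time with a smaller value of $d$. Thus every $q(t)$ is obtained by at most $d_0$ applications of $F$ to a value $q(t'')$ with $t''\in\mathcal T\cap[t-d_0T,t]$. It therefore suffices to prove (2.4) at the node times.

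*Step 5: The estimate.* Let $(F,q^*)\in\mathcal K_\mu$. By (A.5), every run of $\Pi$ after $\Xi_\mu$ starts at distance less than $1/\mu$ from $q^*$. So (A.4) applies to it with $\nu=\mu$. To all other pieces of (A.6) we apply Fact II(iv).

Up to a node time $t$, let $a_1(t)$ be the number of completed copies of $\Pi$, let $a_2(t)$ be the number of runs begun, and let $a_3(t)$ be the time spent in the schemes $\Xi_\nu$. We obtain
$$|q(t)-q^*|\le C_\mu\,e^{-a_1(t)/\mu}\,\mu^{\,a_2(t)+a_3(t)/r}\,|q(0)-q^*|.$$
Here $C_\mu$ absorbs the pieces up to $\Xi_\mu$, one unfinished copy of $\Pi$, and the final application of $F$. The choice of $k_\nu$ gives $a_2(t)+a_3(t)=o(t)$, and so $a_1(t)=t/L_0-o(t)$. This proves (2.4).

For a single game in $\mathcal K_\mu$, the same estimates give $|\Pi^k(\Xi_\mu(y))-q^*|\le\frac12|y-q^*|$ on $S$ when $k$ is large. Repeat the scheme $\Pi^k\circ\Xi_\mu$ along the whole time axis. Define the remaining lags periodically as in Step 4, with $\mathcal T$ equal to the set of nodes, and restrict to $t>0$. This is the required periodic rule. ◁

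**Proof of Theorem 2.2:** Put $\kappa=R(n-1)$.

(a) Apply Lemma A.1(ii) with $j=[\alpha N]+1$ and $N$ large. The resulting $p$ is admissible. It satisfies $|p|<1$ on $[-\kappa,0]$, and also on $[0,1)$ because its coefficients are non-negative.

At a nondegenerate equilibrium, $F$ has derivative $A=\Delta(\mathrm{Id}-J)$, where $\Delta$ is diagonal with $i$-th entry $0$ or $R_i$. This matrix has the same eigenvalues as the symmetric matrix $\Delta^{1/2}(\mathrm{Id}-J)\Delta^{1/2}$. Since $\mathrm{Id}-J$ has eigenvalues $1$ and $-(n-1)$, those of $A$ lie in $[-\kappa,R]$. Thus (H) and (3.2) hold.

In the variables $q_i/Q_i$, all markets have the same outcome space $[0,1]^n$. This change of variables affects neither the eigenvalues nor the averaging rules. Theorem 3.2 now gives a single rule for all these markets.

(b) In Fact I, put $P_N=P_{1,Nr}$. Its exponents lie in $[\alpha N,N]$, and $P_N(1)=1$. By Lemma A.1(i), $\|P_N\|_{[-\kappa,0]}\ge e^{\gamma N}$. By Lemma A.2, the sequence $P_N(\lambda)$ is therefore unbounded on a subset of $[-\kappa,0)$ of positive measure.

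Take $\lambda$ in this set, and a market with all slopes equal to $\rho=-\lambda/(n-1)$ and with $q^*$ interior. Suppose that $q^*$ were Lyapunov stable. For small $\varepsilon>0$, the solution with history $q_i\equiv q_i^*+\varepsilon$ would remain in the region where (2.5) is exact. Then $q_1(Nr)-q_1^*=\varepsilon P_N(\lambda)$ would be unbounded, a contradiction. ◁

**Proof of Theorem 4.1:** The proof of Theorem 2.2(b), with $r=1$ and $T=m$, uses only integer times when the lags are integers. This gives the second statement.

For the first, apply Lemma A.1(ii) with $\kappa=R(n-1)$ and $N=mj$. Split the zeros of $p$ into $j$ groups, each containing the origin once and $m-1$ negative zeros. Then $p=p^{(1)}\cdots p^{(j)}$, where each factor $p^{(g)}(\lambda)=\sum_{l=1}^mp^{(g)}_l\lambda^l$ has non-negative coefficients with sum one.

Starting after a period $k_0$, use naive expectations for $m-1$ periods. In period $k_0+m$, use the expectation $\sum_lp^{(g)}_lq(k_0+l-1)$. The map $q(k_0)\mapsto q(k_0+m)$ has derivative $p^{(g)}(A)$ at $q^*$. Cycling through $g=1,\dots,j$ gives periodic weights whose period map has derivative $p(A)$. Its spectral radius is less than one, as in the proof of Theorem 2.2(a). ◁

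**Proof of Theorem 4.2:** Put $\delta=e^{-3/M}$, $w(z)=\sum_{l=1}^mw_lz^l$ and $\kappa_0=\sum_{l=1}^m\beta_l\delta^l$.

*Step 1: A frequency inequality.* We show that there is $c>0$ with
$$\operatorname{Re}\big[(1-\delta z)(1+\lambda w(z))\big]\ge c\qquad\text{for }|z|=1,\ \ -\tfrac12\le\lambda\le\tfrac{n-1}2. \tag{A.7}$$
Let
$$h_0(z)=1+\sum_{l=1}^M\Big(2-\frac{3l}M\Big)z^l+\sum_{l=M+1}^{2M}\Big(\frac lM-2\Big)z^l .$$
On the unit circle, $\operatorname{Re}h_0=\frac1{2M}\big|(1+z+\dots+z^{M-1})(1-z^M)\big|^2\ge0$. Hence $\operatorname{Re}h_0>0$ in the open disc. The partial sums of the coefficients of $h_0$ are $1,\beta_1,\dots,\beta_m,0$, and the $\beta_l$ are positive. Therefore
$$h(z):=h_0(\delta z)=(1-\delta z)(1+\kappa_0w(z)).$$

Let $h_+$ and $-h_-$ be the sums of the positive and of the negative coefficients of $h$. The function $\max(2-3y,0)e^{-3y}$ is convex for $y\ge0$, so the trapezoidal rule overestimates its integral. This gives
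$$h_+\ge M(1+e^{-2})/3\ge0.378\,M.$$
Negative coefficients occur only for $l>2M/3$, where $\delta^l\le e^{-2}$. Those of $h_0$ have absolute sum $\max_l\beta_l\le\frac{2M}3+\frac3{8M}$. For $M\ge6$, it follows that
$$h_-\le0.092\,M.$$
Since $1-\delta\le3/M$, we obtain
$$1+\kappa_0=\frac{h_+-h_-}{1-\delta}\ge\frac{M^2}{12}\ge\frac{n+1}2 .$$
Thus $\kappa_0\ge(n-1)/2$.

The left side of (A.7) is affine in $\lambda$. At $\lambda=\kappa_0$ it equals $\operatorname{Re}h>0$. At $\lambda=-1/2$, after multiplication by $2\kappa_0$, it equals
$$\operatorname{Re}\big[(2\kappa_0+1)(1-\delta z)-h(z)\big]\ge(2\kappa_0+1)(1-\delta)-h_+-h_-=h_+-3h_--(1-\delta).$$
This is at least $0.102M-3/M>0$. Compactness of the circle now gives (A.7).

*Step 2: The capacity constraints.* Let $x=q-q^*$ and $B=\frac12(J-\mathrm{Id})$, and put
$$\eta(k)=x(k)+B\sum_{l=1}^mw_l\,x(k-l),\qquad G(y)=\sum_i\left[\frac12\Big(\frac1{2R_i}-1\Big)y_i^2-\frac{v_i(q^*)-q_i^*}{2R_i}\,y_i\right].$$
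The function $G$ is convex because $R_i\le1/2$. It vanishes at $0$, and it is non-negative on $S-q^*$ because $q_i^*$ is the projection of $v_i(q^*)$.

Multiply the variational inequality for the projection in (2.1) by $1/(2R_i)$ and sum over $i$. This gives $\big(\nabla G(x(k))+\eta(k)\big)\cdot(y-x(k))\ge0$ for all $y\in S-q^*$ and $k\ge1$. By convexity,
$$\eta(k)\cdot(x(k)-y)\le G(y)-G(x(k)). \tag{A.8}$$

Fix $L$. Let $\tilde x(k)=x(k)$ for $1\le k\le L$, and $\tilde x(k)=0$ otherwise. Apply (A.8) with $y=\tilde x(k+1)$ and with $y=0$, and combine the two inequalities with weights $\delta$ and $1-\delta$. Summing over $k$ yields
$$\sum_{k=1}^L\eta(k)\cdot\big(\tilde x(k)-\delta\tilde x(k+1)\big)\le\sum_{k=1}^L\big[\delta G(\tilde x(k+1))-G(\tilde x(k))\big]\le0. \tag{A.9}$$

*Step 3: Decay.* For $1\le k\le L$, write $\eta=\tilde\eta+\eta^0$. Here $\tilde\eta$ is computed from $\tilde x$, and $\eta^0$ is the contribution of the initial history, which vanishes for $k>m$.

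The part of (A.9) that contains $\tilde\eta$ may be summed over all integers, since the added terms are zero. The symmetric matrix $B$ has eigenvalues $-1/2$ and $(n-1)/2$. By Parseval's identity and (A.7), this part is at least $c\sum_k|\tilde x(k)|^2$.

Apply the Cauchy–Schwarz inequality to the part that contains $\eta^0$, and let $L\to\infty$. We obtain a constant $C$, independent of the history, with
$$\sum_{k\ge1}|x(k)|^2\le C\sum_{-m<k\le0}|x(k)|^2.$$
By time invariance, the tails $E(k)=\sum_{l>k}|x(l)|^2$ satisfy $E(k)\le C\big(E(k-m)-E(k)\big)$ for all $k\ge0$. Hence $E(k)\le\frac C{1+C}E(k-m)$, which proves global exponential stability.

For $n\ge4$, the choice $M=\lceil\sqrt{6(n+1)}\,\rceil$ gives $M\ge6$ and $m<2\sqrt{6(n+1)}<5\sqrt{n+1}$. ◁

**Proof of Theorem 4.3:** Linearize (4.3) as in (2.5), and start from $x_i\equiv1$. The solution is again a polynomial $P_{i,t}(\lambda)$ of degree at most $\lceil t/r\rceil$, with non-negative coefficients that sum to one. For $\lambda\ge1$, induction over time steps of length $r$ gives
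$$P_{i,t}(\lambda)\ge\big(\Theta+(1-\Theta)\lambda\big)^{t/T}. \tag{A.10}$$

Put $P_N=P_{1,Nr}$, and suppose that this sequence is bounded at almost every point of $[-\kappa,0]$. Let $E$ be the union of $[-\kappa,0]$ and the closed unit disc. Since $|P_N|\le1$ on the disc, Lemma A.2 gives $\limsup_N\|P_N\|_E^{1/N}\le1$.

The map $\lambda\mapsto\lambda+1/\lambda$ sends the complement of $E$ conformally onto the complement of $[-\kappa-1/\kappa,\,2]$. Hence the Green function $g$ of the complement of $E$, with pole at infinity, satisfies
$$\sinh\frac{g(\lambda)}2=\frac{\sqrt\lambda-1/\sqrt\lambda}{\sqrt\kappa+1/\sqrt\kappa},\qquad\lambda>1 .$$
The Bernstein–Walsh inequality [11] states that $|P_N(\lambda)|\le\|P_N\|_E\,e^{Ng(\lambda)}$. Together with (A.10), it gives $\alpha\ln(\Theta+(1-\Theta)\lambda)\le g(\lambda)$ for all $\lambda>1$. Divide by $\lambda-1$ and let $\lambda$ decrease to $1$. We obtain
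$$\alpha(1-\Theta)\le\frac2{\sqrt\kappa+1/\sqrt\kappa},$$
which contradicts (4.4). So $P_N(\lambda)$ is unbounded on a set of positive measure, and instability follows as in the proof of Theorem 2.2(b). ◁
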